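# SPReM Revisited: A Short Proof of the Convergence Rate of Sparse Unit Rank Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Sun, Zhu, Liu and Ibrahim (2015), which bounds the $L_2$ error of the sparse unit rank projection (SURP) estimator in the sparse projection regression model (SPReM). The original proof, like the general theory of $L_1$ penalization, requires the penalty to dominate the errors in both the estimated covariance matrix and the estimated regression effect. We observe that only the second error needs to be dominated. The theorem then follows from one inner product with the optimality equation and one scalar tail bound. We obtain the original tuning parameter, error bounds and probability level, together with a sharper bound in which the covariance error is not multiplied by the sparsity.

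**Keywords**: banded covariance matrix; convergence rate; multivariate regression; projection regression; sparse

## 1 Introduction

Imaging genetics studies often ask whether a few covariates have any effect on a very large number of correlated responses. With $n$ subjects, $p$ covariates and $q$ responses, the usual description is the multivariate linear model

$$\mathbf Y=\mathbf X\mathbf B+\mathbf E,\tag{1}$$

where $\mathbf X$ is $n\times p$, $\mathbf B$ is $p\times q$, and the rows of $\mathbf E=(e_{ij})$ are independent with mean zero and covariance matrix $\Sigma_R=(\sigma_{jl})$. For a nonzero $1\times p$ contrast $\mathbf C$, one tests

$$H_0:\mathbf{CB}=\mathbf 0\quad\text{against}\quad H_1:\mathbf{CB}\ne\mathbf 0.\tag{2}$$

Here $p$ is small, while $q$ may far exceed $n$. Sun et al. (2015) test (2) after projecting the responses onto an estimated sparse direction, and their main result, Theorem 3.1, bounds the error of this direction. A proof must deal with (i) the noise in the estimate of $\mathbf{CB}$, (ii) the error of a banded estimate of $\Sigma_R$ computed from residuals, and (iii) the effect of both on an $L_1$-penalized quadratic program.

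Sun et al. (2015) treat (iii) by completing a square and comparing objective values. They bound both errors against the $L_1$ norm of the estimation error, so the penalty level has to exceed the sum of two deviation bounds. For (ii), they import Lemma A.3 of Bickel and Levina (2008), a large deviation inequality for independent Gaussian vectors. As written, the argument falls slightly short of the statement. The stated penalty is the maximum of the two bounds rather than their sum, and the two failure probabilities are obtained with extra factors 3 and 2.

A second route is the general theory of Bickel et al. (2009) and Negahban et al. (2012). There one checks that the penalty dominates the whole gradient of the loss at the true parameter, confines the error to a cone, and verifies curvature on that cone. Liu et al. (2022) and Zhao (2026) use restricted curvature to analyze related quadratic programs, with unbanded matrices. Closest to our argument is the method of multiplying the Karush–Kuhn–Tucker (KKT) equation by the error vector, as in Koltchinskii et al. (2011), van de Geer (2014, Theorem 1.3.1) and Dalalyan et al. (2017). Oymak and Hassibi (2016) give related subgradient bounds for denoising.

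This paper uses the KKT method, but leaves the covariance error in the Euclidean norm and never compares it with the penalty. Thus no comparison of objective values and no cone are needed. The constant in the covariance bound also no longer has to match the penalty, so a crude estimate suffices, and we prove one directly. The row-sum step in that estimate is due to Bickel and Levina (2008), and the moment generating function calculations are textbook ones (Wainwright, 2019, Chapter 2). The proof invokes no result from any of these works.

Section 2 defines the estimator and Section 3 states the theorems. Section 4 shows why the side conditions are needed. Section 5 is a brief discussion, and Section 6 contains the assumptions and the whole proof.

## 2 Sparse Projection Regression Model

### 2.1 Model Setup

Put $\ell=(\mathbf{CB})^T$. The signal-to-noise ratio of the responses projected onto $\mathbf w$ is proportional to $(\mathbf w^T\ell)^2/(\mathbf w^T\Sigma_R\mathbf w)$. For $\ell\neq\mathbf 0$ it is largest along

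$$\mathbf w_0=\Sigma_R^{-1}\ell .$$

We write $S_0$ for the support of $\mathbf w_0$ and $s_0=|S_0|$. For matrices, $\|\cdot\|_2$ is the spectral norm, and we read $\mathbf 0/\|\mathbf 0\|_2$ as $\mathbf 0$.

### 2.2 Sparse Unit Rank Projection

Let $\hat{\mathbf B}$ be the least squares estimate, $\hat\ell=(\mathbf C\hat{\mathbf B})^T$, and

$$(\hat\sigma_{jl})=n^{-1}(\mathbf Y-\mathbf X\hat{\mathbf B})^T(\mathbf Y-\mathbf X\hat{\mathbf B}),\qquad \tilde\Sigma_R=\big(\hat\sigma_{jl}\,\mathbf 1(|j-l|\le k_n)\big),$$

where $k_n$ is a bandwidth. The SURP estimator is

$$\hat{\mathbf w}_\lambda=\operatorname*{argmin}_{\mathbf w}\ \tfrac12\mathbf w^T\tilde\Sigma_R\mathbf w-\mathbf w^T\hat\ell+\lambda\|\mathbf w\|_1.\tag{3}$$

We denote the errors in its two inputs by

$$\Delta=\tilde\Sigma_R-\Sigma_R,\qquad \xi=\hat\ell-\ell.$$

## 3 Asymptotic Theory

The class $\mathscr U(\varepsilon_0,\alpha,C_1)$ of Bickel and Levina (2008) consists of the covariance matrices with eigenvalues in $[\varepsilon_0,1/\varepsilon_0]$ that satisfy

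$$\max_j\sum_{l:\,|l-j|>k}|\sigma_{jl}|\le C_1k^{-\alpha}\quad\text{for all }k>0.$$

Write $N=q\vee n$, $\rho_n=\sqrt{(\log N)/n}$ and $r_n=\rho_n^{\alpha/(\alpha+1)}$. We take $k_n\asymp\rho_n^{-1/(\alpha+1)}$, so that

$$k_n\rho_n\asymp k_n^{-\alpha}\asymp r_n.\tag{4}$$

Fix $\eta_1,\eta_2,\gamma>0$. With the design constant $C_0$ of Assumption A1, put

$$t_1^0=\sqrt{2(\eta_1+1)/\gamma}\;\rho_n,\qquad t_2^0=\frac{C_0}{\varepsilon_0}\sqrt{2(\eta_2+1)}\;\rho_n.$$

Sun et al. (2015) use a particular constant $\gamma=\gamma(\varepsilon_0,\delta)$; any value is allowed here. The constants below depend only on $\varepsilon_0,\alpha,C_0,C_1,\eta_1,\eta_2,\gamma$ and the constants implicit in (4).

**Theorem 3.1** *Let Assumptions A1–A3 of Section 6 hold. There are constants $c,C>0$ such that, if $p\rho_n\le c$, the following statements hold together with probability at least $1-N^{-\eta_1}-N^{-\eta_2}$.*

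*(a) For every $\lambda\ge t_2^0$, problem (3) has a unique solution, and*

$$\|\hat{\mathbf w}_\lambda-\mathbf w_0\|_2\le C\big(r_n\|\mathbf w_0\|_2+\lambda\sqrt{s_0}\big).\tag{5}$$

*(b) For*

$$\lambda=\max\{(k_nt_1^0+C_1k_n^{-\alpha})\|\mathbf w_0\|_2,\ t_2^0\},\tag{6}$$

*we have*

$$\|\hat{\mathbf w}_\lambda-\mathbf w_0\|_2\le C\lambda\sqrt{s_0}\tag{7}$$

*and, if $\ell\ne\mathbf 0$,*

$$\left\|\frac{\hat{\mathbf w}_\lambda}{\|\hat{\mathbf w}_\lambda\|_2}-\frac{\mathbf w_0}{\|\mathbf w_0\|_2}\right\|_2\le\frac{2C\lambda\sqrt{s_0}}{\|\mathbf w_0\|_2}.\tag{8}$$

Part (b) is Theorem 3.1 of Sun et al. (2015). If $\|\ell\|_2>\delta_0$ for a constant $\delta_0>0$, then $\|\mathbf w_0\|_2>\varepsilon_0\delta_0$, and (4) gives the order $\lambda\asymp r_n\|\mathbf w_0\|_2$ reported there.

We have made explicit two conditions that the original statement omits but its proof uses. One is a Gaussian or sub-Gaussian error distribution. The other, for fixed $p$, is that $(\log N)/n$ lies below a constant. The last display of the original proof needs this to keep its denominator positive, and Example 1 shows that it cannot be dropped.

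Part (a) is stronger. It permits the choice $\lambda=t_2^0$, which does not involve the unknown $\mathbf w_0$. For fixed $p$ and $\|\ell\|_2>\delta_0$, this choice estimates the direction consistently when $s_0\rho_n^2\to0$, whereas (8) requires $s_0r_n^2\to0$.

The same argument covers other estimators of $\Sigma_R$ and $\ell$.

**Theorem 3.2** *Let $\lambda_{\min}(\Sigma_R)\ge\varepsilon_0$. In (3), use any symmetric $\tilde\Sigma_R$ and any $\hat\ell$ with $\|\Delta\|_2=O_p(a_n)$, $a_n\to0$, and $\|\xi\|_\infty=O_p(b_n)$. If $\|\xi\|_\infty\le\lambda=O_p(a_n\vee b_n)$, then (3) has a unique solution with probability tending to one, and*

$$\|\hat{\mathbf w}_\lambda-\mathbf w_0\|_2=O_p\big(a_n\|\mathbf w_0\|_2+(a_n\vee b_n)\sqrt{s_0}\big).\tag{9}$$

*For $\ell\neq\mathbf 0$, the left side of (8) obeys the same bound divided by $\|\mathbf w_0\|_2$.*

When $\|\mathbf w_0\|_2=O(\sqrt{s_0})$, the rate in (9) is $(a_n\vee b_n)\sqrt{s_0}$. This recovers Theorem 3.2 of Sun et al. (2015), whose proof takes $\lambda=\|\Delta\|_2\|\mathbf w_0\|_2+\|\xi\|_\infty$ and treats $\|\mathbf w_0\|_2$ as bounded.

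## 4 Examples

These examples explain the side conditions and are not used in the proofs. In the first two, the errors are Gaussian, $p=1$ and $\mathbf C=1$.

**Example 1** ($\rho_n$ must be small). Let $\Sigma_R$ be the identity, except that its leading $3\times3$ block has off-diagonal entries $0.9$. Then $\Sigma_R\in\mathscr U(0.1,\alpha,2^{\alpha+1})$. Take $q=\lfloor e^n\rfloor$, so that $\rho_n\to1$, and $k_n=1$. For $\mathbf v=(1,-\sqrt2,1,0,\dots,0)^T$, we have $\mathbf v^T\tilde\Sigma_R\mathbf v\to4-3.6\sqrt2<0$ in probability. With probability tending to one, (3) therefore has no solution for any $\lambda$.

**Example 2** ($C_0/\varepsilon_0$ cannot be arbitrarily small). Take $q=n$, $\Sigma_R=\mathbf I$, $\varepsilon_0=\eta_2=1$, covariate values $\pm2$ and $C_0=1/4$. Let $\mathbf w_0$ have one nonzero entry, chosen to make the two terms in (6) equal. Then $\lambda=\rho_n/2$. The $\xi_j$ are independent $N(0,1/(4n))$ variables, so the number of $j$ with $|\xi_j|>1.2\lambda$ diverges in probability. The norm of the right side of identity (12) below, divided by $\lambda$, thus diverges as well. Since $\|\Delta\mathbf w_0\|_2=O_p(\lambda)$ and $\|\tilde\Sigma_R\|_2=O_p(1)$ by (10), bound (7) fails for every constant $C$.

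**Example 3** (the first term of (9) is needed). Take $q=1$, $\Sigma_R=1$, $\tilde\Sigma_R=1+a_n$ and $\hat\ell=\ell>0$. Then $\hat w_\lambda=(w_0-\lambda)_+/(1+a_n)$, so the error is at least $a_nw_0/(1+a_n)$ for every $\lambda\ge0$.

## 5 Discussion

The two errors in (3) play different roles. The vector $\xi$ is small in each coordinate but may be large in Euclidean norm, and the penalty is needed to suppress it outside $S_0$. The vector $\Delta\mathbf w_0$ is already small in Euclidean norm, because of banding. Asking the penalty to absorb it as well ties $\lambda$ to $\|\mathbf w_0\|_2$ and to a concentration constant, and costs a factor $\sqrt{s_0}$. Our tools are classical, and the simplification comes from keeping the two errors apart. We do not claim that the rate $r_n$ is optimal.

## 6 Assumptions and Proofs

**Assumption A1.** The matrix $\mathbf X$ is nonrandom with rank $p<n$, and $\mathbf C(n^{-1}\mathbf X^T\mathbf X)^{-1}\mathbf C^T\le C_0$. This upper bound is chosen so that $C_0>\varepsilon_0$.

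**Assumption A2.** $\Sigma_R\in\mathscr U(\varepsilon_0,\alpha,C_1)$, where $\varepsilon_0,\alpha,C_1>0$.

**Assumption A3.** $\mathbb E\exp(te_{ij})\le\exp\{t^2/(2\varepsilon_0)\}$ for all real $t$ and all $i,j$.

**Remark.** Gaussian errors satisfy A3, since A2 gives $\sigma_{jj}\le1/\varepsilon_0$. Any errors with uniformly sub-Gaussian coordinates satisfy it after $\varepsilon_0$ is decreased.

The proofs use Lemmas 6.1 and 6.2, which are proved afterwards.

**Proof of Theorem 3.1** We take $c$ sufficiently small. This also makes $N$ large, since $N\ge n\ge(\log 2)/c^2$.

Let $\kappa=C_0/\varepsilon_0>1$. Lemma 6.2(a) with $x^2=2\kappa(\eta_2+1)\log N$ gives $\|\xi\|_\infty\le t_2^0$, except with probability at most $2N^{1-\kappa-\eta_2}\le N^{-\eta_2}$. Lemma 6.2(b) applies with $x^2=2(\eta_1+4)\log N$, because $p\rho_n\le c$. It gives $\max_{j,l}|\hat\sigma_{jl}-\sigma_{jl}|\le K\rho_n$ for a constant $K$, except with probability at most $4N^{-2-\eta_1}\le N^{-\eta_1}$.

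Suppose both bounds hold. The spectral norm of a symmetric matrix is at most its largest absolute row sum. By A2 and (4), for a constant $K'$,

$$\|\Delta\|_2\le(2k_n+1)K\rho_n+C_1k_n^{-\alpha}\le K'r_n\le\varepsilon_0/2.\tag{10}$$

Lemma 6.1 now gives (a).

For $\lambda$ as in (6), we have $r_n\|\mathbf w_0\|_2\asymp k_nt_1^0\|\mathbf w_0\|_2\le\lambda\sqrt{s_0}$, because either $\mathbf w_0=\mathbf 0$ or $s_0\ge1$. So (5) implies (7) after $C$ is enlarged. Finally, (8) follows from the inequality

$$\left\|\frac{\mathbf u}{\|\mathbf u\|_2}-\frac{\mathbf v}{\|\mathbf v\|_2}\right\|_2\le\frac{\big|\|\mathbf v\|_2-\|\mathbf u\|_2\big|+\|\mathbf u-\mathbf v\|_2}{\|\mathbf v\|_2}\le\frac{2\|\mathbf u-\mathbf v\|_2}{\|\mathbf v\|_2}\qquad(\mathbf v\ne\mathbf 0),\tag{11}$$

obtained by adding and subtracting $\mathbf u/\|\mathbf v\|_2$. ∎

**Proof of Theorem 3.2** With probability tending to one, $\|\Delta\|_2\le\varepsilon_0/2$. Apply Lemma 6.1 and then (11). ∎

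**Lemma 6.1** *Let $\tilde\Sigma_R$ be symmetric and $\lambda_{\min}(\Sigma_R)\ge\varepsilon_0$. If $\|\Delta\|_2\le\varepsilon_0/2$ and $\|\xi\|_\infty\le\lambda$, then (3) has a unique solution, and*

$$\|\hat{\mathbf w}_\lambda-\mathbf w_0\|_2\le\frac{2}{\varepsilon_0}\big(\|\Delta\mathbf w_0\|_2+2\lambda\sqrt{s_0}\big).$$

**Proof** Since $\lambda_{\min}(\tilde\Sigma_R)\ge\varepsilon_0/2$, the objective is strongly convex and has a unique minimizer. Its KKT equation is $\tilde\Sigma_R\hat{\mathbf w}_\lambda=\hat\ell-\lambda\mathbf z$, where $|z_j|\le1$ and $z_j\hat w_{\lambda,j}=|\hat w_{\lambda,j}|$. Put $\mathbf h=\hat{\mathbf w}_\lambda-\mathbf w_0$ and subtract $\Sigma_R\mathbf w_0=\ell$ to get

$$\tilde\Sigma_R\mathbf h+\Delta\mathbf w_0=\xi-\lambda\mathbf z.\tag{12}$$

For $j\notin S_0$ we have $h_j=\hat w_{\lambda,j}$, so $h_j(\xi_j-\lambda z_j)=h_j\xi_j-\lambda|h_j|\le0$. For $j\in S_0$ the same product is at most $2\lambda|h_j|$. Multiplying (12) by $\mathbf h^T$ and using the Cauchy–Schwarz inequality,

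$$\frac{\varepsilon_0}{2}\|\mathbf h\|_2^2\le\mathbf h^T\tilde\Sigma_R\mathbf h\le\big(\|\Delta\mathbf w_0\|_2+2\lambda\sqrt{s_0}\big)\|\mathbf h\|_2.\qquad∎$$

**Lemma 6.2** *Under A1 and A3, the following hold for $x>0$.*

*(a) $P\big(\|\xi\|_\infty>x\sqrt{C_0/(\varepsilon_0n)}\big)\le2Ne^{-x^2/2}$.*

*(b) If $px\le\sqrt n$, then $P\big(\max_{j,l}|\hat\sigma_{jl}-\sigma_{jl}|>5x/(\varepsilon_0\sqrt n)\big)\le4N^2e^{-x^2/2}$.*

**Proof** By Markov's inequality, for any random variable $V$,

$$\mathbb Ee^{\pm xV}\le e^{x^2/2}\quad\Longrightarrow\quad P(|V|>x)\le2e^{-x^2/2}.\tag{13}$$

Let $f_{ij}=\sqrt{\varepsilon_0}\,e_{ij}$ and $\mathbf f_j=(f_{1j},\dots,f_{nj})^T$. By A3 and the independence of the rows, (13) applies to $\mathbf u^T\mathbf f_j$ for every fixed unit vector $\mathbf u$.

(a) We have $\xi_j=\mathbf a^T\mathbf f_j/\sqrt{\varepsilon_0}$ with $\mathbf a=\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf C^T$, and $\|\mathbf a\|_2^2\le C_0/n$ by A1. Apply (13) with $\mathbf u=\mathbf a/\|\mathbf a\|_2$ and sum over $j$.

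(b) Fix $j,l$ and put $Z_i=f_{ij}f_{il}/4$. For an independent standard normal $g$, A3 gives

$$\mathbb Ee^{f_{ij}^2/4}=\mathbb Ee^{gf_{ij}/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

Since $|Z_i|\le(f_{ij}^2+f_{il}^2)/8$, the Cauchy–Schwarz inequality yields $\mathbb Ee^{|Z_i|}\le\sqrt2$. For $|t|\le1$, the exponential series then gives

$$\mathbb Ee^{tZ_i}\le1+t\,\mathbb EZ_i+t^2\big(\mathbb Ee^{|Z_i|}-1\big)\le\exp\big(t\,\mathbb EZ_i+t^2/2\big).$$

Taking $t=\pm x/\sqrt n$ and multiplying over $i$, we see that (13) applies to $V_{jl}=n^{-1/2}\sum_i(Z_i-\mathbb EZ_i)$.

Let $\mathbf u_1,\dots,\mathbf u_p$ be an orthonormal basis of the column space of $\mathbf X$. The residual matrix is $(\mathbf I-\sum_m\mathbf u_m\mathbf u_m^T)\mathbf E$, so

$$\varepsilon_0(\hat\sigma_{jl}-\sigma_{jl})=\frac{4V_{jl}}{\sqrt n}-\frac1n\sum_{m=1}^p(\mathbf u_m^T\mathbf f_j)(\mathbf u_m^T\mathbf f_l).$$

There are $q^2+pq\le2N^2$ variables $V_{jl}$ and $\mathbf u_m^T\mathbf f_j$. By (13), all of them lie in $[-x,x]$, except with probability at most $4N^2e^{-x^2/2}$. When they do, the right side has absolute value at most $4x/\sqrt n+px^2/n\le5x/\sqrt n$. ∎

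**Remark** (conventions). The divisor $n$ in $\hat\sigma_{jl}$ may be replaced by $n-1$ or $n-p$. On the event used above, this changes each entry by $O(p/n)=O(\rho_n)$, which affects only $K$.

The choice $C_0>\varepsilon_0$ can be relaxed in two cases. For Gaussian errors, $C_0=\varepsilon_0$ is allowed, because $P(|g|>x)\le e^{-x^2/2}$ removes the factor 2 in Lemma 6.2(a). If $\|\ell\|_2>\delta_0$, then Theorem 3.1(b) holds for every upper bound $C_0$, with $c$ depending also on $\delta_0$. Indeed, $\rho_n/r_n\le c^{1/(\alpha+1)}$, so for small $c$ the first term attains the maximum in (6), and replacing $C_0$ by $C_0\vee2$ leaves $\lambda$ unchanged.

## References

Bickel PJ, Levina E. Regularized estimation of large covariance matrices. The Annals of Statistics. 2008; 36:199–227.

Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of Lasso and Dantzig selector. The Annals of Statistics. 2009; 37:1705–1732.

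Dalalyan AS, Hebiri M, Lederer J. On the prediction performance of the Lasso. Bernoulli. 2017; 23:552–581.

Koltchinskii V, Lounici K, Tsybakov AB. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. The Annals of Statistics. 2011; 39:2302–2329.

Liu W, Yu X, Li R. Multiple-splitting projection test for high-dimensional mean vectors. 2022; arXiv:2110.15480.

Negahban SN, Ravikumar P, Wainwright MJ, Yu B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. Statistical Science. 2012; 27:538–557.

Oymak S, Hassibi B. Sharp MSE bounds for proximal denoising. Foundations of Computational Mathematics. 2016; 16:965–1029.

Sun Q, Zhu H, Liu Y, Ibrahim JG. SPReM: Sparse projection regression model for high-dimensional linear regression. Journal of the American Statistical Association. 2015; 110:289–302.

van de Geer S. Statistical theory for high-dimensional models. Lecture notes. 2014; arXiv:1409.8557.

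Wainwright MJ. High-Dimensional Statistics: A Non-Asymptotic Viewpoint. Cambridge University Press; 2019.

Zhao T. Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. 2026; arXiv:2612.30003.
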